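# Exact control conditions for viscosity splitting methods in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the viscosity splitting method of Qin, Bin Dehaish and Cho for a monotone inclusion and a fixed point problem of a $\lambda$-strict pseudocontraction. For step sizes bounded away from the upper stability limit and relaxation parameters in $[\lambda,1]$, we determine exactly which sequences give strong convergence for all data and all viscosity weights of Wittmann type. The condition combines cancellation of exponential sums with density in the Bohr topology. It is already forced by finite-dimensional problems, although not by those of any fixed dimension. The same condition is exact for stationary ergodic controls with weights of order $1/n$. In contrast, for the single weight sequence $1/(n+2)$ and a constant step size, we construct relaxation parameters for which the method solves every finite-dimensional problem but fails, even weakly, on a problem in $\ell^2$.

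**Keywords:** Bohr topology, fixed point, invariant measure, monotone operator, splitting algorithm, viscosity method.

**2020 MSC:** 47H05, 47H09, 47J25, 37A30.

## 1. Introduction and Preliminaries

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection. We write $\mathbb N=\{0,1,\dots\}$ and denote the unit circle by $\mathbb T$. The constants $\kappa>0$, $\lambda\in[0,1)$ and $b\in(0,2\kappa)$ are fixed.

A mapping $T:C\to C$ is a $\lambda$-*strict pseudocontraction* [5] if
$$\|Tx-Ty\|^2\le\|x-y\|^2+\lambda\|(I-T)x-(I-T)y\|^2,\qquad x,y\in C.$$
Equivalently, $S=\lambda I+(1-\lambda)T$ is nonexpansive. A mapping $A:C\to H$ is *inverse $\kappa$-strongly monotone* if
$$\langle Ax-Ay,x-y\rangle\ge\kappa\|Ax-Ay\|^2,\qquad x,y\in C.$$
Equivalently, $I-2\kappa A$ is nonexpansive. For a maximal monotone operator $B$, put $J_r=(I+rB)^{-1}$ and $F_r=J_r(I-rA)$. We set $F_0=I$, so a zero step size skips the forward–backward step.

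A *problem* consists of such data and a contraction $f:C\to C$, with
$$Z=(A+B)^{-1}(0),\qquad \Omega=Z\cap Fix(T)\ne\emptyset .$$
Its *solution* is the point $\bar x=P_\Omega f(\bar x)$. In the line of Halpern [11] and Moudafi [14], Qin, Bin Dehaish and Cho [15] considered
$$
\begin{cases}
z_n=\alpha_nf(x_n)+(1-\alpha_n)x_n,\\
y_n\in C,\quad\|y_n-F_{r_n}z_n\|\le e_n,\\
x_{n+1}=\beta_ny_n+(1-\beta_n)Ty_n .
\end{cases}\tag{1.1}
$$
We say that (1.1) *solves* a problem if every such sequence with $x_0\in C$ and $\sum e_n<\infty$ converges strongly to $\bar x$. They proved this under Wittmann's conditions [20],
$$\alpha_n\in(0,1),\quad\alpha_n\to0,\quad\sum\alpha_n=\infty,\quad\sum|\alpha_{n+1}-\alpha_n|<\infty,\tag{1.2}$$
provided that $0<\inf r_n\le\sup r_n<2\kappa$, that $\lambda\le\beta_n\le\sup\beta_n<1$, and that $\{r_n\}$ and $\{\beta_n\}$ have bounded variation.

Similar hypotheses appear in [12, 19] and many later papers. Variation conditions can be avoided when the mappings are averaged or form a strongly nonexpansive sequence [1, 16]. Vanishing resolvent parameters are treated for strongly quasi-nonexpansive mappings in [22]. These results do not reach the value $\beta_n=\lambda$, which is allowed in [15] and is the case considered in [12, 19]. There the last step of (1.1) may be an isometry, and the first three conditions in (1.2) do not suffice [18].

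In this paper we determine for which controls the theorem of [15] is true. We also let the viscosity weights oscillate. Call a sequence $\{\gamma_n\}$ satisfying (1.2) an *envelope*, and write
$$\alpha_n=a_n\gamma_n,\qquad t_n=\frac{1-\beta_n}{1-\lambda}.$$
The last line of (1.1) becomes $x_{n+1}=S_{t_n}y_n$, where $S_t=(1-t)I+tS$. A *schedule* is a sequence
$$w=(a_n,r_n,t_n)_{n\in\mathbb N}\in Q^{\mathbb N},\qquad Q=[0,1]\times[0,b]\times[0,1].$$
Thus we always have $0\le r_n\le b<2\kappa$ and $\lambda\le\beta_n\le1$. The setting of [15] has $a_n\equiv1$. Let $\sigma$ be the left shift. The *limit schedules* of $w$ are the cluster points of $\{\sigma^nw\}$ in the product topology.

The *Bohr topology* of $\mathbb Z$ is the weakest topology in which all maps $j\mapsto z^j$, $z\in\mathbb T$, are continuous. Put $\Pi_n(z)=\prod_{j<n}(1-t_j+t_jz)$. We call a schedule *nonresonant* if the following hold.

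- **(N1)** $\limsup_N\frac1N\sum_{n<N}a_n>0$, and $r_n>0$ for some $n$.
- **(N2)** $\frac1N\sum_{n<N}a_n\Pi_n(z)\to0$ for every $z\in\mathbb T\setminus\{1\}$.
- **(N3)** If all $t_n$ belong to $\{0,1\}$, then $\{t_0+\dots+t_{n-1}:r_n>0\}$ is Bohr dense in $\mathbb Z$.

Theorem 2.1 shows that (1.1) solves every problem for every envelope if and only if every limit schedule is nonresonant. Theorem 2.2 gives the corresponding criterion for stationary ergodic schedules and $\gamma_n=1/(n+2)$. In both cases, convergence in all finite dimensions implies strong convergence in all Hilbert spaces.

For one fixed envelope and an arbitrary schedule we do not obtain a characterization. Theorem 2.3 shows that finite-dimensional problems cannot provide one. The viscosity term was introduced to overcome the infinite-dimensional failure of Mann iteration [10], but it does not always close the gap between finite and infinite dimensions.

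The proof associates a stationary process with the iterates by Krylov–Bogolyubov averaging, and shows that $S$ acts on this process as a linear isometry with pure point spectrum. Precedents for parts of the argument are Baillon's ergodic theorem [2], the isometric action on limit sets [6], and the use of covariance operators in linear dynamics [7]. The slowly escaping orbit in Theorem 2.3 is in the tradition of [4, 10, 13].

We need several lemmas.

**Lemma 1.1** ([3]). *Let $C=H$ and $0\le r\le b$. Then $F_r$ is nonexpansive, and with $c=1-b/(2\kappa)$,*
$$\|F_rx-p\|^2\le\|x-p\|^2-c\|x-F_rx\|^2,\qquad x\in H,\ p\in Z.$$
*If $r_i\to r>0$, $v_i\rightharpoonup v$ and $v_i-F_{r_i}v_i\to0$, then $v\in Z$.*

The last assertion follows from the sequential weak–strong closedness of the graph of the maximal monotone operator $A+B$.

**Lemma 1.2** ([21]). *Let $0\le d_{n+1}\le(1-\delta_n)d_n+\delta_n\eta_n+e_n$, where $\delta_n\in[0,1]$, $\sum\delta_n=\infty$, $\eta_n\to0$, $e_n\ge0$ and $\sum e_n<\infty$. Then $d_n\to0$.*

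**Lemma 1.3.** *Let $S:H\to H$ be nonexpansive with $S0=0$. Let $\Lambda$ be the set of weak limits of sequences $(v_i,Sv_i)$ with $\|v_i\|^2-\|Sv_i\|^2\to0$.*

*(a) If $(x,x'),(y,y')\in\Lambda$, then $\langle x,y\rangle\le\langle x',y'\rangle$.*

*(b) If $(q,q)$ lies in the closed convex hull of $\Lambda$, then $Sq=q$.*

*Proof.* Expanding $\|Sv_i-Sv\|^2\le\|v_i-v\|^2$ and passing to the limit gives
$$2\langle x,v\rangle-2\langle x',Sv\rangle\le\|v\|^2-\|Sv\|^2,\qquad (x,x')\in\Lambda,\ v\in H.$$
For (a), let $v$ run through a sequence defining $(y,y')$. The inequality also extends to the closed convex hull of $\Lambda$. Taking $x=x'=v=q$ gives $\|q-Sq\|^2\le0$. □

**Lemma 1.4.** *If $E\subset\mathbb Z$ is not Bohr dense, there is a function*
$$\varphi(j)=c_0+\operatorname{Re}\sum_{i=1}^lc_i\zeta_i^j,\qquad c_0>0,\quad c_i\in\mathbb C,\quad\zeta_i\in\mathbb T\setminus\{1\},$$
*with $\varphi\le0$ on $E$. In particular, a set containing arbitrarily long intervals is Bohr dense.*

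*Proof.* There are $j_0\in\mathbb Z$, $z_1,\dots,z_d\in\mathbb T$ and $\varepsilon\in(0,2)$ with $\max_i|z_i^{j-j_0}-1|\ge\varepsilon$ on $E$. Hence
$$\varphi(j)=\prod_{i=1}^d\Big|\frac{1+z_i^{j-j_0}}2\Big|^{2k}-\Big(1-\frac{\varepsilon^2}4\Big)^k$$
is nonpositive on $E$. The product is a nonnegative combination of exponentials $\zeta^{j-j_0}$. Its constant term is at least $\big(4^{-k}\binom{2k}k\big)^d\ge(2k+1)^{-d}$, so $c_0>0$ for large $k$. The last assertion holds because the means of $\varphi$ over long intervals tend uniformly to $c_0$. □

**Lemma 1.5** (cf. [9]). *Let $s(i)$ be the binary digit sum of $i$. For each $z\in\mathbb T\setminus\{1\}$ there is $\rho(z)<1$ such that*
$$\Big|2^{-m}\sum_{i<2^m}z^{s(i)}\zeta^i\Big|\le\rho(z)^{\lfloor m/2\rfloor},\qquad\zeta\in\mathbb T,\ m\in\mathbb N.$$

*Proof.* The left side equals $\prod_{l<m}|1+z\zeta^{2^l}|/2$. Pair consecutive factors, and note that $\rho(z)=\max_{\xi\in\mathbb T}|1+z\xi||1+z\xi^2|/4<1$. □

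A problem is *normalized* if $C=H$, $f$ is a constant $u$, and $\bar x=0$. Then $0\in\Omega$ and $\langle u,p\rangle\le0$ for $p\in\Omega$. Iterates with $e_n\equiv0$ are called *exact*. The passage to constant $f$ below is Suzuki's argument [17].

**Lemma 1.6.** *Suppose that $\sum\alpha_n=\infty$ and that the exact iterates tend to $0$ for every normalized problem on $H$. Then (1.1) solves every problem on $H$.*

*Proof.* Extend $I-2\kappa A$ to $H$ by Kirszbraun's theorem, and replace $S,f$ by $SP_C,fP_C$. This changes neither $\Omega$, $\bar x$ nor the given iterates. Translate so that $\bar x=0$. Let $x_n'$ be exact iterates for the constant $u=f(0)$, and let $\theta<1$ be a Lipschitz constant of $f$. Then
$$\|x_{n+1}-x'_{n+1}\|\le(1-(1-\theta)\alpha_n)\|x_n-x_n'\|+\theta\alpha_n\|x_n'\|+e_n .$$
Apply Lemma 1.2. □

For the rest of this section we consider exact iterates of a normalized problem. The points $x_n,y_n,z_n$ have norm at most $M=\max\{\|x_0\|,\|u\|\}$. Put $D_n=\|z_n\|^2-\|x_{n+1}\|^2$. Lemma 1.1 and expansion of squares give
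$$D_n\ge c\|z_n-y_n\|^2+t_n(1-t_n)\|y_n-Sy_n\|^2+t_n(\|y_n\|^2-\|Sy_n\|^2),\tag{1.3}$$
$$\|x_{n+1}\|^2+D_n\le(1-\alpha_n)\|x_n\|^2+\eta_n,\qquad\eta_n=2\alpha_n\langle u,x_n\rangle+4M^2\alpha_n^2 .\tag{1.4}$$
All three terms on the right of (1.3) are nonnegative. For a finite interval $I\subset\mathbb N$, write $\gamma(I)=\sum_{n\in I}\gamma_n$. Summing (1.4), we obtain
$$\sum_{n\in I}D_n\le M^2(1+6\gamma(I)).\tag{1.5}$$

A *window sequence* is a sequence of finite intervals $I_k$ with $\min I_k\to\infty$ and $\sup\gamma(I_k)<\infty$. It is *proper* if $\inf\gamma(I_k)>0$. A *free trajectory* is a solution of $v_{n+1}=S_{t_n}F_{r_n}v_n$. Its norms are nonincreasing.

**Lemma 1.7.** *(a) Suppose that every proper window sequence satisfies*
$$\liminf_k\sum_{n\in I_k}\alpha_n>0,\qquad\limsup_k\sum_{n\in I_k}\alpha_n\langle u,x_n\rangle\le0.\tag{1.6}$$
*Then $\sum\alpha_n=\infty$ and $x_n\to0$.*

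*(b) Suppose that $x_n\to0$. Let $I_k=[m_k,n_k)$ be a window sequence, and let $v^k$ be uniformly bounded free trajectories on $[m_k,n_k]$ with $\|v^k_{m_k}\|-\|v^k_{n_k}\|\to0$. Then*
$$\limsup_k\sum_{n\in I_k}\alpha_n\langle u,v_n^k\rangle\le0.$$

*Proof.* (a) The second inequality in (1.6) is trivial when $\gamma(I_k)\to0$. By passing to subsequences, it therefore holds for all window sequences.

Cut $\mathbb N$ into blocks $[m_k,m_{k+1})$ of $\gamma$-mass between $1$ and $2$. Let $\varepsilon_k\ge0$ be the largest sum of the $\eta_n$ over a possibly empty subinterval of block $k$. Then $\varepsilon_k\to0$. Iterate (1.4), and sum by parts against the nondecreasing factors $\prod_{n<j<m}(1-\alpha_j)\in[0,1]$. This gives
$$\|x_m\|^2\le\exp\Big(-\sum_{m_k\le n<m}\alpha_n\Big)\|x_{m_k}\|^2+\varepsilon_k,\qquad m_k\le m\le m_{k+1}.$$
The first inequality in (1.6) now yields both conclusions.

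(b) Nonexpansiveness gives
$$\|x_{n+1}-v^k_{n+1}\|^2\le\|x_n-v^k_n\|^2+2\alpha_n\langle u-x_n,x_n-v_n^k\rangle+4M^2\alpha_n^2.$$
Sum over $I_k$ and use $x_n\to0$. It follows that
$$2\sum_{n\in I_k}\alpha_n\langle u,v_n^k\rangle\le\|v^k_{m_k}\|^2-\|v^k_{n_k}\|^2+o(1).\qquad\square$$

The next lemma is the main tool.

**Lemma 1.8.** *Let $\{I_k\}$ be a proper window sequence, and put*
$$\mu_k=\frac1{\gamma(I_k)}\sum_{n\in I_k}\gamma_n\delta_{\sigma^nw}.$$
*Suppose that, for every weak\* cluster point $\mu$ of $\{\mu_k\}$, $\mu$-almost every schedule is nonresonant. Then (1.6) holds.*

*Proof.* **Step 1: a stationary limit.** Let $\mathbb B$ be the closed ball of radius $M$ in the closed span of $\{x_n\}$, with its weak topology. The space $(\mathbb B\times Q)^{\mathbb N}$ is compact and metrizable. Denote its coordinates by $(\hat x_j,\hat a_j,\hat r_j,\hat t_j)$, and put $\xi=(x_n,a_n,r_n,t_n)_n$.

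Every subsequence has a further subsequence along which $\gamma(I_k)\to\Gamma>0$ and
$$\mathbb P_k=\frac1{\gamma(I_k)}\sum_{n\in I_k}\gamma_n\delta_{\sigma^n\xi}$$
converges weak\* to a probability measure $\mathbb P$. Since $\gamma_n\to0$ and $\{\gamma_n\}$ has bounded variation, $\mathbb P$ is shift invariant. The sums in (1.6) tend to $\Gamma\,\mathbb E\hat a_0$ and $\Gamma\,\mathbb E[\hat a_0\langle u,\hat x_0\rangle]$. The first limit is positive by (N1) and stationarity. It remains to show that the second is nonpositive.

By (1.5), $\sum_{n\in I_k}\gamma_nD_n\to0$. Every open neighborhood of a point of $\operatorname{supp}\mathbb P$ has $\mathbb P_k$-mass bounded below for large $k$. Such a point is therefore a limit of $\sigma^{n_i}\xi$ with $n_i\to\infty$ and $D_{n_i}\to0$. Along these indices, $z_n-x_n\to0$ and $y_n-z_n\to0$. Moreover, (1.3) gives
$$(1-t_n)\|x_{n+1}-y_n\|^2\le D_n,\qquad t_n\|x_{n+1}-Sy_n\|^2\le D_n .$$
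Using Lemma 1.1 and (1.3), we obtain the following on $\operatorname{supp}\mathbb P$, first for $j=0$ and then for all $j$ by invariance:
$$\hat r_j>0\Rightarrow\hat x_j\in Z,\qquad\hat t_j<1\Rightarrow\hat x_{j+1}=\hat x_j,\qquad\hat t_j>0\Rightarrow(\hat x_j,\hat x_{j+1})\in\Lambda.\tag{1.7}$$

**Step 2: linearization.** The weak and norm Borel sets of $\mathbb B$ coincide. Let $\nu$ be the distribution of $(\hat x_0,\hat x_1)$ under the restriction of $\mathbb P$ to $\{\hat t_0>0\}$. Its two marginals equal the same finite measure $\nu_0$. Indeed, $\hat x_0$ and $\hat x_1$ have the same law, and they coincide on $\{\hat t_0=0\}$.

Consequently, the function
$$((x,x'),(y,y'))\longmapsto\langle x',y'\rangle-\langle x,y\rangle$$
has integral zero for $\nu\otimes\nu$. It is nonnegative almost everywhere by Lemma 1.3(a). By norm continuity, it vanishes on $\Sigma\times\Sigma$, where $\Sigma$ is the norm support of $\nu$.

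Both projections of $\Sigma$ are dense in the norm support of $\nu_0$. Let $H_0$ be the closed span of that support. The correspondence $x\mapsto x'$ on $\Sigma$ preserves inner products, so it extends to an orthogonal operator $U$ of $H_0$. This operator preserves $\nu_0$. It therefore commutes with
$$h\longmapsto\int\langle h,x\rangle x\,d\nu_0(x),$$
which is compact, self-adjoint and injective on $H_0$. Hence $H_0$ is an orthogonal sum of finite-dimensional $U$-invariant subspaces. In particular, for $x\in H_0$, the map $l\mapsto U^lx$ is a uniform limit of trigonometric polynomials. It is thus continuous from the Bohr topology to the norm topology.

**Step 3: the mean is a common solution.** At almost every point, all shifts of the schedule are nonresonant. Conditions (N1) and (N2) exclude $t_n\equiv0$, so $\hat t_j>0$ infinitely often. Almost surely, $(\hat x_j,\hat x_{j+1})\in\Sigma$ at every such index. Put $\tau_j=\#\{i<j:\hat t_i>0\}$. By (1.7), all $\hat x_j$ lie in $H_0$, and
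$$\hat x_j=U^{\tau_j}\hat x_0=\hat\Pi_j(U)\hat x_0,\tag{1.8}$$
where $\hat\Pi_j$ is formed from the $\hat t_i$. For the second equality, note that $0<\hat t_j<1$ forces $U\hat x_j=\hat x_j$.

Every pair $(U^l\hat x_0,U^{l+1}\hat x_0)$ with $l\ge0$ belongs to $\Lambda$. By Lemma 1.3(b), the ergodic mean
$$q=\lim_N\frac1N\sum_{l<N}U^l\hat x_0$$
is a fixed point of $S$.

We claim that $q\in Z$. If some $\hat t_j$ lies in $(0,1)$, the sequence (1.8) is constant, and the claim follows from (N1) and (1.7). Otherwise, (N3) and (1.7) give $U^l\hat x_0\in Z$ for a Bohr dense set of $l$. By continuity, this holds for all $l$. Since $Z$ is closed and convex, $q\in Z$. Thus $q\in\Omega$ and $\langle u,q\rangle\le0$.

**Step 4: conclusion.** The operators $\frac1N\sum_{j<N}\hat a_j\hat\Pi_j(U)$ have norm at most one. By (N2), they tend to zero on each complex eigenvector of $U$ with eigenvalue different from $1$. Hence they tend to zero at $\hat x_0-q$. By (1.8),
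$$\limsup_N\frac1N\sum_{j<N}\hat a_j\langle u,\hat x_j\rangle\le0\quad\text{almost surely}.$$
These averages are uniformly bounded. Stationarity and Fatou's lemma give $\mathbb E[\hat a_0\langle u,\hat x_0\rangle]\le0$. □

**Lemma 1.9.** *Suppose that a schedule satisfies $\limsup_N\frac1N\sum_{n<N}a_n>0$ but is not nonresonant. Then there are a finite-dimensional normalized problem, with $B=0$ and $T$ linear, and a free trajectory such that*
$$\limsup_N\frac1N\sum_{n<N}a_n\langle u,v_n\rangle>0.\tag{1.9}$$

*Proof.* We specify $S$ and put $T=(S-\lambda I)/(1-\lambda)$.

If $r_n\equiv0$, take $H=\mathbb R$, $S=I$, $A=I/\kappa$ and $u=v_n=1$.

If (N2) fails at $z$, take $H=\mathbb C$ as a real space, $Sx=zx$, $A=0$ and $v_n=\Pi_n(z)$. One of $u=\pm1,\pm i$ gives (1.9).

If (N3) fails, apply Lemma 1.4 to the set in (N3). In $H=\mathbb R\times\mathbb C^l$, take
$$S=\operatorname{diag}(1,\zeta_1,\dots,\zeta_l),\qquad Z=\{x:\langle x,(1,\dots,1)\rangle\le0\},\qquad A=(I-P_Z)/\kappa,$$
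and $u=(1,0,\dots,0)$. Then $\Omega=(-\infty,0]\times\{0\}$, so $P_\Omega u=0$. The point $v_n=S^{t_0+\dots+t_{n-1}}(c_0,\dots,c_l)$ belongs to $Z$ whenever $r_n>0$. Hence $\{v_n\}$ is a free trajectory, and $\langle u,v_n\rangle=c_0>0$. □

## 2. Main results

**Theorem 2.1.** *Let $a_n\in[0,1]$, $0\le r_n\le b<2\kappa$ and $\lambda\le\beta_n\le1$, and let $w$ be the corresponding schedule. The following are equivalent.*

*(i) For every envelope $\{\gamma_n\}$, method (1.1) with $\alpha_n=a_n\gamma_n$ solves every problem in every real Hilbert space.*

*(ii) For every envelope, the exact iterates converge to the solution, from every starting point, for every finite-dimensional problem with $C=H$, $B=0$, $T$ linear and $f$ constant.*

*(iii) Every limit schedule of $w$ is nonresonant.*

*Proof.* Assume (iii). Every cluster point $\mu$ in Lemma 1.8 is carried by the closed set of limit schedules. Lemmas 1.8, 1.7(a) and 1.6 therefore give (i). Clearly (i) implies (ii).

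Now let $\hat w$ be a limit schedule that is not nonresonant. Every finite block of $\hat w$ is approximated arbitrarily well by arbitrarily late blocks of $w$. We shall select successive disjoint intervals $I_k$, $k\ge1$, with $|I_k|\ge2^k$. For any such selection,
$$\gamma_n=2^{-n-2}+\sum_{k\ge1}|I_k|^{-1}\mathbf 1_{I_k}(n)\tag{2.1}$$
is an envelope.

Suppose first that $\frac1N\sum_{n<N}\hat a_n\to0$. Choose $I_k$ so that the mean of $a_n$ on it is at most $2^{-k}$. Then $\sum\alpha_n<\infty$. For $H=\mathbb R$, $A=B=0$, $T=I$, $f=0$ and $x_0=1$, we get $x_n=\prod_{j<n}(1-\alpha_j)\not\to0$. Thus (ii) fails.

Otherwise, apply Lemma 1.9 to $\hat w$. Let $\hat v_n$ be the resulting trajectory, and choose $\delta>0$ smaller than the left side of (1.9). For each $k$, there are arbitrarily late intervals of length $2^k$ on which the mean of $\hat a_n\langle u,\hat v_n\rangle$ exceeds $\delta$. Since $\|\hat v_n\|$ converges, we may choose one across which the norm drops by less than $1/k$.

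As $B=0$, the point $S_tF_rx$ depends continuously on $(r,t,x)$. We can therefore transfer these intervals to $w$. This gives intervals $I_k$ and uniformly bounded free trajectories $v^k$ with the same two properties. For the envelope (2.1),
$$\liminf_k\sum_{n\in I_k}\alpha_n\langle u,v_n^k\rangle\ge\delta .$$
By Lemma 1.7(b), $x_n\not\to0$. Again (ii) fails. □

For stationary controls, a single envelope suffices.

**Theorem 2.2.** *Let $\mu$ be an ergodic shift-invariant probability measure on $Q^{\mathbb N}$, and let $\alpha_n=a_n/(n+2)$. The following are equivalent.*

*(i) For $\mu$-almost every schedule, (1.1) solves every problem in every real Hilbert space.*

*(ii) For $\mu$-almost every schedule, (1.1) solves every finite-dimensional problem.*

*(iii) $\mu$-almost every schedule is nonresonant.*

*Proof.* By Birkhoff's theorem, almost every $w$ satisfies $\frac1N\sum_{n<N}\delta_{\sigma^nw}\to\mu$ weak\*. Fix such a $w$ and a continuous function $g$ with $\int g\,d\mu=0$. Then $G_n=\sum_{j<n}g(\sigma^jw)=o(n)$, and
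$$\sum_{n=m}^{N-1}\frac{g(\sigma^nw)}{n+2}=\frac{G_N}{N+1}-\frac{G_m}{m+2}+\sum_{n=m+1}^{N-1}\frac{G_n}{(n+1)(n+2)}.$$
This tends to zero along every window sequence. Hence $\mu_k\to\mu$ in Lemma 1.8, and (iii) implies (i) as before. Clearly (i) implies (ii).

Assume (ii). Then $\int a_0\,d\mu>0$, since $\alpha_n\equiv0$ does not solve the problem with $T=I$ and $A=B=0$. Thus almost every schedule has a positive mean of $a_n$ and solves all finite-dimensional problems.

Suppose that such a schedule is not nonresonant, and take the trajectory of Lemma 1.9. Its norms converge. For each $\varepsilon\in(0,1)$, Lemma 1.7(b) gives
$$\max_{\varepsilon N\le m<N}\sum_{n=m}^{N-1}\frac{a_n\langle u,v_n\rangle}{n+2}\le o(1).$$
Summation by parts against the increasing bounded factors $(n+2)/N$ yields
$$\frac1N\sum_{\varepsilon N\le n<N}a_n\langle u,v_n\rangle\le o(1).$$
Letting $\varepsilon\to0$ contradicts (1.9). □

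For one fixed envelope and a general schedule, the equivalence between finite and infinite dimensions breaks down.

**Theorem 2.3.** *Let $\alpha_n=1/(n+2)$ and $r_n=r\in(0,b]$. There is a sequence $\beta_n\in\{\lambda,1\}$ with the following properties.*

*(a) Method (1.1) solves every finite-dimensional problem.*

*(b) There is a problem on $\ell^2$, with $A=0$, $B$ bounded, linear and skew, and $f$ constant, whose exact iterates do not converge weakly to the solution from any starting point.*

*Proof.* **The schedule.** Put $N_0=0$ and $p_0=1/2$. For $k\ge1$, choose first an integer $N_k>N_{k-1}$ and then $p_k\in(0,p_{k-1}]$ such that, with $L_k=8^kN_k$,
$$(1-p_{k-1})^{N_k-N_{k-1}}\le L_k^{-2},\qquad3\cdot2^kN_kp_k\le L_k^{-2}.\tag{2.2}$$
Put $R_k=2^k(L_k+3N_k)$ and $W_k=[2^kR_k,2^{k+1}R_k)$. These intervals are disjoint, and $\gamma(W_k)\to\log2$ for $\gamma_n=\alpha_n$. Outside their union, let $t_n=1$.

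Divide $W_k$ into $2^k$ *cycles* of length $R_k$, numbered $i=0,\dots,2^k-1$. Since $N_k\ge k$, we have
$$g_i:=2N_k+s(i+1)-s(i)\in[N_k+1,3N_k].$$
On cycle $i$, the values of $t_n$ are
$$\underbrace{0\cdots0}_{R_k-L_k-g_i}\ \underbrace{1\cdots1}_{g_i-1}\ \underbrace{0\cdots0}_{L_k}\ 1.\tag{2.3}$$
Call the first block the *pause*. It occupies a fraction at least $1-2^{-k}$ of the cycle.

**Proof of (a).** Consider exact iterates of a finite-dimensional normalized problem. By Lemmas 1.6 and 1.7, it suffices to prove the second inequality in (1.6).

Each interval of a window sequence splits into a bounded number of intervals, each lying inside one $W_k$ or outside all of them. Pieces of vanishing mass are negligible. For the other pieces outside, Lemma 1.8 applies: the limiting measure is concentrated on the constant nonresonant schedule $(1,r,1)$. It remains to show that
$$\limsup_k\max_{I\subset W_k}\sum_{n\in I}\alpha_n\langle u,x_n\rangle\le0,\tag{2.4}$$
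where $I$ ranges over intervals.

Let $K_0$ consist of all $y$ with $\|y\|\le M$ such that $S^jy\in Z$ and $\|S^jy\|=\|y\|$ for every $j\ge0$. This compact set contains $0$ and is mapped into itself by $S$. Put $K=\bigcap_jS^jK_0$. Then $SK=K$, and $\operatorname{dist}(S^jy,K)\to0$ for $y\in K_0$.

A nonexpansive surjection of a compact metric space is an isometry [8]. Hence $S|_K$ extends to an orthogonal operator $U$ of $\operatorname{span}K$. The ergodic mean under $U$ of any point of $K$ lies in $Z$ by convexity, and in $Fix(S)$ by Lemma 1.3(b). Since $U$ has finitely many eigenvalues, Lemma 1.5 provides $\rho<1$ such that
$$2^{-m}\sum_{i<2^m}\langle u,U^{hi+s(i)}y\rangle\le M^2\rho^{\lfloor m/2\rfloor},\qquad y\in K,\quad h,m\in\mathbb N.\tag{2.5}$$

Fix $m$. For $k\ge m$, partition $W_k$ into *groups* of $2^m$ consecutive cycles. Each group has $\gamma$-mass at most $2^{m-k}$. Call a group *quiet* if the sum of $D_n$ over it is at most $1/k$. By (1.5), only $O(k)$ groups are not quiet, so their total mass tends to zero.

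Take any sequence of quiet groups with $k\to\infty$. After passing to a subsequence, the iterates at their first indices converge to some $y$. The masses of the groups tend to zero. By nonexpansiveness, $x_n$ therefore stays uniformly within $o(1)$ of the free trajectory started at $y$.

We claim that $y\in K_0$. Suppose that $S^ly\in Z$ for $0\le l<j$. At the first index preceded by $j$ ones in the group, the free trajectory equals $S^jy$. Quietness, (1.3) and Lemma 1.1 show that $S^jy\in Z$. Also $\|S^jy\|=\|y\|$, because $\|x_n\|^2$ varies by $o(1)$ on the group. The claim follows by induction.

On the pause of the $i$th cycle of the group, $0\le i<2^m$, the free trajectory consequently equals $S^{2N_ki+s(i)}y$. Choose $y_k'\in K$ with $\|S^{2N_k}y-U^{2N_k}y_k'\|\to0$. On all these pauses except the first,
$$x_n=U^{2N_ki+s(i)}y_k'+o(1).$$
The weights $\alpha_n$ are constant on the group up to a factor $1+o(1)$. By (2.5), the weighted mean of $\langle u,x_n\rangle$ over the group is at most
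$$M^2\big(\rho^{\lfloor m/2\rfloor}+2^{1-m}\big)+o(1).$$
The sequence of quiet groups was arbitrary, so this bound is uniform over them. Up to a set of vanishing mass, every interval $I\subset W_k$ is a union of quiet groups. Letting $k\to\infty$ and then $m\to\infty$ proves (2.4).

**Proof of (b).** We first construct $S$. Cut each bond $(j,j+1)$ of $\mathbb N$ independently, with probability $p_k$ when $N_k\le j<N_{k+1}$. This partitions $\mathbb N$ into random intervals, called *cells*.

Let $\mathcal K$ be the separable space of square integrable $\ell^2(\mathbb N)$-valued functions of the cuts. Let $\phi_j\in\mathcal K$ be the coordinate vector indexed by the left endpoint of the cell containing $j$. Take $H=\mathcal K\oplus\mathcal K\oplus\ell^2$, which is isometric to $\ell^2$. Let $h_1,h_2,\dots$ be an orthonormal basis of the last summand.

Add sites $*_1,*_2,\dots$ to $\mathbb N$, each forming its own cell. Represent the empty configuration of particles by $0$, and represent configurations of one or two particles by
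$$[j]=(\phi_j,0,0),\qquad[i,j]=(\phi_i\vee\phi_j,\ \phi_i\wedge\phi_j,\ 0),\qquad[*_k,j]=[j]+h_k .$$
If $X(\Delta)$ denotes the number of particles of $X$ in a cell $\Delta$, then
$$\langle X,Y\rangle=\mathbb E\sum_{\text{cells }\Delta}\min\{X(\Delta),Y(\Delta)\}.\tag{2.6}$$
In particular, $\|X\|^2$ is the number of particles.

Define $S$ on these configurations by moving each particle according to $j\mapsto j+1$ and $*_k\mapsto0$. The cut probabilities are nonincreasing. We can thus couple two copies of the partition so that a cut at $(j+1,j+2)$ in the second implies a cut at $(j,j+1)$ in the first. The particle motion then maps each cell of the first partition into a cell of the second.

Merging cells cannot decrease the sum in (2.6). Hence $\langle SX,SY\rangle\ge\langle X,Y\rangle$, while $\|SX\|=\|X\|$. It follows that $S$ is well defined and nonexpansive on these vectors. Extend it to $H$ by Kirszbraun's theorem.

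Put $u=[0]$. For fixed $i$, the probability $\langle\phi_i,\phi_j\rangle$ that no cut separates $i$ from $j$ tends to zero by (2.2). Thus $[j]\rightharpoonup0$. For $p\in Fix(S)$, nonexpansiveness gives $\langle[j],p\rangle\le\langle[j+1],p\rangle$. Therefore
$$\langle u,p\rangle\le0,\qquad p\in Fix(S).\tag{2.7}$$

Next we construct $B$. Put $\Delta_k=[N_k,(1+3\cdot2^k)N_k]$. Let $E_k$ be the event that there is a cut between $N_{k-1}$ and $N_k$, but none within $\Delta_k$. By (2.2), its complement has probability at most $2L_k^{-2}$.

Let $\psi_k$ be the normalization of $\mathbf 1_{E_k}\phi_{N_k}$, and put $d_k=(0,\psi_k,0)$. Since $\psi_k$ uses only coordinates in $(N_{k-1},N_k]$, the vectors $d_k$ are orthonormal. Identify $V_k=\operatorname{span}\{d_k,h_k\}$ with $\mathbb C$ by $d_k=1$ and $h_k=\mathrm i$. On $V_k$, let $B$ be multiplication by $-\mathrm i\,r^{-1}\tan\theta_k$, where $\theta_k=\pi/(2L_k)$. Set $B=0$ on the orthogonal complement of these planes.

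The operator $B$ is bounded and skew. Its resolvent $J=J_r$ acts on $V_k$ as multiplication by $e^{\mathrm i\theta_k}\cos\theta_k$, and it fixes the first summand of $H$ pointwise. Take $A=0$, $f\equiv u$ and $T=(S-\lambda I)/(1-\lambda)$. By (2.7), this problem is normalized.

For $j,j'\in\Delta_k$ and all $i,l\in\mathbb N$, the following hold with absolute constants:
$$
\begin{aligned}
J^l[0,j]&=[0,j]+O(L_k^{-1}),&J[i,j]&=[i,j]+O(L_k^{-1}),\\
J^{L_k}[j',j]&=[*_k,j]+O(L_k^{-1}),\qquad&J[*_k,j]&=[*_k,j]+O(L_k^{-1}).
\end{aligned}\tag{2.8}
$$
For the first estimate, the second component of $[0,j]$ vanishes on $E_k$. For the two estimates on the right, the component of each vector in $\bigoplus_{k'\ne k}V_{k'}$ has norm $O(L_k^{-1})$, while $\|(J-I)|_{V_k}\|=\sin\theta_k$. The remaining estimate follows from
$$[j',j]=[j]+d_k+O(L_k^{-1}),\qquad J^{L_k}d_k=(\cos\theta_k)^{L_k}h_k=h_k+O(L_k^{-1}).$$

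Start a free trajectory $v^k$ at $[0,N_k]$ at the beginning of $W_k$. By (2.8), the four blocks in (2.3) act approximately as
$$[0,j]\longmapsto[0,j]\longmapsto[g_i-1,\ j+g_i-1]\longmapsto[*_k,\ j+g_i-1]\longmapsto[0,\ j+g_i].$$
Here $g_i-1$ and all positions of the second particle lie in $\Delta_k$. The error added per cycle is $O(N_k/L_k)=O(8^{-k})$. By nonexpansiveness, the total error over the $2^k$ cycles is $O(4^{-k})$.

Thus $\|v_n^k\|=\sqrt2+o(1)$ throughout. On every pause, $\langle u,v_n^k\rangle=1+o(1)$, since $\langle[0],[0,j]\rangle=1$. Consequently,
$$\sum_{n\in W_k}\alpha_n\langle u,v_n^k\rangle\to\log2 .$$
Lemma 1.7(b) excludes $x_n\to0$ for every starting point. Finally, $x_n\rightharpoonup0$ would imply (1.6), and hence $x_n\to0$. □

We now make Theorem 2.1 explicit in the setting of [15]. Call $\{r_n\}\subset[0,b]$ and $\{\beta_n\}\subset[\lambda,1]$ *admissible* if (1.1) solves every problem for every $\{\alpha_n\}$ satisfying (1.2).

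**Corollary 2.4.** *Let $0\le r_n\le b<2\kappa$ and $\lambda\le\beta_n\le\sup\beta_n<1$.*

*(a) If $\inf r_n>0$, the sequences are admissible. No restriction on their variation is needed.*

*(b) If $\beta_n\to\beta>\lambda$, they are admissible if and only if $\liminf_m\max_{0\le j\le L}r_{m+j}>0$ for some $L$.*

*(c) If $\beta_n\to\lambda$, they are admissible if and only if the following condition holds.*

**(R)** *For all $d\ge1$, $z_1,\dots,z_d\in\mathbb T$ and $\varepsilon>0$, there are $L\in\mathbb N$ and $\delta>0$ such that, for every sufficiently large $m$, some integer $j\in[0,L]$ satisfies*
$$r_{m+j}\ge\delta,\qquad\max_i|z_i^j-1|<\varepsilon .$$

*Proof.* Every limit schedule has $\hat a_n\equiv1$ and $\inf\hat t_n>0$. We first check that (N2) is automatic. Since $|1-t+tz|^2=1-t(1-t)|1-z|^2$, the products $\hat\Pi_n(z)$ tend to zero if $\sum(1-\hat t_n)=\infty$. Otherwise $z^{-n}\hat\Pi_n(z)$ converges. In both cases the Cesàro means of $\hat\Pi_n(z)$ tend to zero.

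Part (a) follows because $\mathbb N$ is Bohr dense. In (b), condition (N3) is vacuous. By compactness, the stated condition says precisely that no limit schedule has $\hat r_n\equiv0$.

In (c), we have $\hat t_n\equiv1$. By compactness, (R) says that $0$ lies in the Bohr closure of $\{j:\hat r_j>0\}$ for every limit schedule. Shifts of limit schedules are again limit schedules. Hence this is equivalent to each such closure containing $\mathbb N$, and therefore being all of $\mathbb Z$. □

**Example 2.5.** Let $a_n\equiv1$ and $\beta_n\equiv\lambda$.

1. The steps $r_n=b|\sin n|$ are admissible, since each limit sequence $b|\sin(n+\theta)|$ has at most one zero.
2. The steps $r_n=b\max\{0,\sin n\}$ are not admissible. Condition (R) fails for $z_1=e^{\mathrm i}$, $\varepsilon=1/2$ and every $m$ with $\sin m\le-1/2$.
3. Skipping every second forward–backward step is not admissible, as $z_1=-1$ shows.
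4. The Thue–Morse steps $r_n=b(1-(-1)^{s(n)})/2$ are admissible. Splitting intervals into dyadic blocks and using Lemma 1.5, we see that the means of $(-1)^{s(n)}\zeta^n$ over long intervals tend uniformly to zero. For any limit schedule and any $\varphi$ of the form in Lemma 1.4, the mean of $\hat r_j\varphi(j)$ is therefore $bc_0/2>0$. This proves (N3).
5. Take $r_n=b$ independently with a fixed probability in $(0,1)$, and $r_n=0$ otherwise. Almost surely, $\{n:r_n>0\}$ contains arbitrarily long intervals. By Theorem 2.2, the method with $\alpha_n=1/(n+2)$ almost surely solves all problems simultaneously.

The next result shows that no fixed dimension suffices in Theorem 2.1(ii).

**Corollary 2.6.** *Let $p\ge2$ be an integer, let $\beta_n\equiv\lambda$, and let $\{\alpha_n\}$ satisfy (1.2). Put $r_n=0$ when $p$ divides $n$, and $r_n=b$ otherwise. Then (1.1) solves every problem on $H$ if and only if $\dim H<p$.*

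*Proof.* Let $\dim H<p$. All limit schedules satisfy (N1) and (N2). In the proof of Lemma 1.8, condition (N3) was used only to show that $q\in Z$. We verify this directly.

For $j\in\mathbb Z/p\mathbb Z$, put $q_j=\lim_N\frac1N\sum_{l<N}U^{pl+j}\hat x_0$. Then $Uq_j=q_{j+1}$ and $q=\frac1p\sum q_j$. By (1.7), $q_j\in Z$ for all $j$ except possibly one index $j_0$.

There is a nontrivial relation $\sum c_jq_j=0$, and its cyclic shifts are also relations. Adding them gives $(\sum c_j)q=0$. If $q=0$, then $q\in Z$. Otherwise $\sum c_j=0$, and after shifting and scaling we may assume that $c_{j_0}=\max c_j=1$. Then $q=\frac1p\sum(1-c_j)q_j$ is a convex combination of points of $Z$.

Conversely, let $h_0,\dots,h_{p-1}$ be orthonormal. Let the linear operator $S$ permute them cyclically and vanish on their orthogonal complement. Take $Ax=\kappa^{-1}\langle x,h_0\rangle h_0$, $B=0$ and $u=\sum h_j$. Then $\Omega=\{0\}$. The sequence $v_n=h_{n\bmod p}$ is a free trajectory with $\|v_n\|=\langle u,v_n\rangle=1$. Lemma 1.7(b) excludes convergence to $0$. □

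Finally, let $B$ be the normal cone operator of $C$. Then $J_r=P_C$ for $r>0$, and $Z$ is the solution set $VI(C,A)$ of the variational inequality
$$x\in C,\qquad\langle Ax,y-x\rangle\ge0\quad\text{for all }y\in C.$$
We obtain the exact step size condition for the method of Iiduka and Takahashi [12].

**Corollary 2.7.** *Let $0\le r_n\le b<2\kappa$. Condition (R) is necessary and sufficient for the following assertion. For all $H$ and $C$, every nonexpansive $T:C\to C$, every inverse $\kappa$-strongly monotone $A:C\to H$ with $\Omega=Fix(T)\cap VI(C,A)\ne\emptyset$, all $u,z_0\in C$, and every $\{\alpha_n\}$ satisfying (1.2), the sequence*
$$z_{n+1}=\alpha_{n+1}u+(1-\alpha_{n+1})TP_C(z_n-r_nAz_n)$$
*converges strongly to $P_\Omega u$.*

*Proof.* Put $x_{n+1}=TP_C(z_n-r_nAz_n)$. From $n=1$ on, this is (1.1) with $\lambda=\beta_n=0$ and $f\equiv u$, and $z_n-x_n\to0$. Sufficiency follows from Corollary 2.4(c). Necessity also follows, because the problems in Theorem 2.1(ii) have this form with $C=H$. □

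## References

[1] K. Aoyama, Y. Kimura, *Strong convergence theorems for strongly nonexpansive sequences*, Appl. Math. Comput., **217** (2011), 7537–7545.

[2] J.-B. Baillon, *Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert*, C. R. Acad. Sci. Paris Sér. A-B, **280** (1975), A1511–A1514.

[3] H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer (2017).

[4] H. H. Bauschke, T. T. Tung, *Cesàro means of firmly nonexpansive iterates need not converge strongly*, arXiv:2605.25491 (2026).

[5] F. E. Browder, W. V. Petryshyn, *Construction of fixed points of nonlinear mappings in Hilbert space*, J. Math. Anal. Appl., **20** (1967), 197–228.

[6] C. M. Dafermos, M. Slemrod, *Asymptotic behavior of nonlinear contraction semigroups*, J. Funct. Anal., **13** (1973), 97–106.

[7] E. Flytzanis, *Unimodular eigenvalues and linear chaos in Hilbert spaces*, Geom. Funct. Anal., **5** (1995), 1–13.

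[8] H. Freudenthal, W. Hurewicz, *Dehnungen, Verkürzungen, Isometrien*, Fund. Math., **26** (1936), 120–122.

[9] A. O. Gelfond, *Sur les nombres qui ont des propriétés additives et multiplicatives données*, Acta Arith., **13** (1968), 259–265.

[10] A. Genel, J. Lindenstrauss, *An example concerning fixed points*, Israel J. Math., **22** (1975), 81–86.

[11] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., **73** (1967), 957–961.

[12] H. Iiduka, W. Takahashi, *Strong convergence theorems for nonexpansive mappings and inverse-strongly monotone mappings*, Nonlinear Anal., **61** (2005), 341–350.

[13] U. Krengel, M. Lin, *Order preserving nonexpansive operators in $L_1$*, Israel J. Math., **58** (1987), 170–192.

[14] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl., **241** (2000), 46–55.

[15] X. Qin, B. A. Bin Dehaish, S. Y. Cho, *Viscosity splitting methods for variational inclusion and fixed point problems in Hilbert spaces*, J. Nonlinear Sci. Appl., **9** (2016), 2789–2797.

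[16] T. Suzuki, *A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings*, Proc. Amer. Math. Soc., **135** (2007), 99–106.

[17] T. Suzuki, *Moudafi's viscosity approximations with Meir–Keeler contractions*, J. Math. Anal. Appl., **325** (2007), 342–352.

[18] T. Suzuki, *Reich's problem concerning Halpern's convergence*, Arch. Math., **92** (2009), 602–613.

[19] S. Takahashi, W. Takahashi, *Viscosity approximation methods for equilibrium problems and fixed point problems in Hilbert spaces*, J. Math. Anal. Appl., **331** (2007), 506–515.

[20] R. Wittmann, *Approximation of fixed points of nonexpansive mappings*, Arch. Math., **58** (1992), 486–491.

[21] H.-K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc., **66** (2002), 240–256.

[22] *Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations*, arXiv:2612.09454 (2026).
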